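# Sharp Scaling Laws for Approximating Linear Time-Invariant (LTI) Systems with Random Reservoirs: The Optimum Pole Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reservoir computing (RC) avoids training the recurrent weights of a recurrent neural network (RNN) by drawing them at random. Jere, Zheng, Said and Liu asked which distribution of these weights best approximates a first-order linear time-invariant (LTI) system. From a two-neuron error bound, they obtained an $M^{-4}$ scaling law for $M$ neurons and a candidate density. In this work, we solve the original optimization problem asymptotically, with matching upper and lower bounds. When the system pole stays away from the unit circle, the least mean error has exact order $\varrho^M M^{-\gamma}$, where $\varrho$ and $\gamma$ are determined by a zero-sum game. We also identify the leading constant outside one degenerate case. The optimum limiting distribution is discrete and does not depend on the shape of the prior. When the system pole is uniform on $(-1,1)$, the least mean error is asymptotic to $4e^{-2/3}\sqrt M\,e^{-2\sqrt M}$, and an explicit density attains this. Finally, we derive a limit law for the worst-case error of a single random reservoir. Exactly one fixed distribution reaches the exponent of the best deterministic reservoir, and independent sampling costs an unavoidable factor $\exp(\Theta(\sqrt M))$.

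## I. Introduction

Recurrent neural networks are expressive models of temporal data, but their recurrent weights are difficult to train. The echo state network (ESN) [2] generates these weights randomly and fits only a linear readout. This is attractive when data are scarce, since learning recurrent poles is non-convex and can be badly conditioned even with linear activation [3]. The main design choice that remains is the distribution of the weights.

Jere, Zheng, Said and Liu [1] made this choice into a precise problem. A linear ESN with $M$ i.i.d. poles approximates a first-order system with a random pole $\alpha\in[-\alpha_0,\alpha_0]$. One seeks the probability density function (PDF) of the ESN poles that minimizes the mean projection error [1, Eq. (16)]. Their main theorem bounds the worst-case error between two ESN poles $\beta_c\pm\Delta$, with leading term $\Delta^4/(1-\beta_c^2)^4$. Keeping only the two poles nearest to $\alpha$, they arrive at an $M^{-4}$ law and at a PDF proportional to $1/(1-\beta^2)$. For a non-uniform prior, this PDF is multiplied by the fourth root of the prior. Our objective is to find the true scaling law and optimum distribution when all $M$ poles contribute.

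### A. State-of-the-Art in Fixed-Pole Approximation

For given poles, the projection error is a squared Blaschke product. This is classical in rational approximation [5] and underlies the Takenaka–Malmquist bases of system identification [6], recently applied to state space models in [7]. Minimizing the worst-case error over deterministic poles is Zolotarev's problem. Its value lies between $e^{-hM}$ and $4e^{-hM}$, with $h$ as in Eq. (13) below; see [8]. Root-exponential rates for optimally placed nodes on all of $(-1,1)$ are known from Hardy space quadrature [9].

Less is known for i.i.d. designs. The general bounds for random reservoirs in [4] decay algebraically. The general sampling theorems surveyed in [10] use logarithmic oversampling, so they do not identify a geometric rate. Sampling densities for Sobolev kernels are optimized in [11], again with algebraic rates.

We use three further ideas from the literature. Independent draws from an equilibrium measure can reproduce an optimal deterministic exponent, as with the random stepsizes studied in [12] and its references. Tucci and Whiting [13] used a Brownian bridge to prove an $\exp(c\sqrt M)$ lower bound for the maximum of a polynomial with i.i.d. roots on the circle. Karlin [14] proved that games with bell-shaped kernels have unique, finitely supported optimal strategies. To our knowledge, the asymptotic value of the problem in [1] has not been determined before.

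### B. Our Contributions

1. For priors on $[-\alpha_0,\alpha_0]$ with $\alpha_0<1$, we find the exponent and the polynomial factor of the least mean error, and its constant outside one degenerate case (Theorem 1). Every fixed PDF, including that of [1], is exponentially suboptimal.
2. For priors on all of $(-1,1)$, we find the least mean error up to a factor $1+o(1)$, together with an explicit PDF that attains it (Theorem 2).
3. We replace the two-pole worst-case bound of [1] by a limit law for the worst-case error of the whole reservoir. No i.i.d. design, even one depending on $M$, improves the order of its second term (Theorem 3).
4. We extend the mean-error laws to higher-order systems and give a lower bound for conventional interconnected reservoirs.

Sec. II sets up the problem and Sec. III states the results. Sec. IV evaluates the rates and Sec. V concludes. The longer proofs are in the appendices.

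**Notation:** $a_M\sim b_M$ means $a_M/b_M\to1$, and $a_M\asymp b_M$ means that this ratio stays between two positive constants. Constants may depend on the prior but not on $M$. A "law" is a probability measure, $\delta_y$ is the unit mass at $y$, $*$ is convolution, and $t_+=\max(t,0)$. Zeros are counted with multiplicity.

## II. Problem Formulation

### A. The Linear ESN and Its Projection Error

A linear ESN with real weights and scalar input and output evolves as
$$\mathbf x_{\rm res}[n]=\mathbf W_{\rm res}\mathbf x_{\rm res}[n-1]+\mathbf w_{\rm in}x_{\rm in}[n],\qquad x_{\rm out}[n]=\mathbf w_{\rm out}^T\mathbf x_{\rm res}[n].$$
The eigenvalues $\beta_1,\dots,\beta_M$ of $\mathbf W_{\rm res}$ are the ESN poles, and $|\beta_m|<1$. The reservoir is *non-interconnected* if $\mathbf W_{\rm res}$ is diagonal and all input weights equal one.

The target is the unit-norm impulse response $\mathbf e_\alpha[n]=\sqrt{1-\alpha^2}\,\alpha^n$, $n\ge0$, with $\alpha\in(-1,1)$. The projection error $\varepsilon(\alpha)$ is the squared $\ell_2$ distance from $\mathbf e_\alpha$ to the impulse response of the ESN, minimized over $\mathbf w_{\rm out}$.

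**Lemma 1** (classical; see [5], [6]). *Every reservoir satisfies*
$$\varepsilon(\alpha)\ge\prod_{m=1}^M\left|\frac{\alpha-\beta_m}{1-\alpha\beta_m}\right|^2, \tag{1}$$
*with equality for a non-interconnected reservoir with distinct poles.*

*Proof.* Identify $\ell_2$ with the Hardy space $H^2$ in the variable $\zeta=z^{-1}$. All transfer functions of the ESN lie in
$$\mathcal V=\Big\{P(\zeta)\Big/\prod_m(1-\beta_m\zeta):\ \deg P<M\Big\}.$$
They fill $\mathcal V$ in the stated equality case. By partial fractions, $\mathcal V^\perp=BH^2$, where $B(\zeta)=\prod_m(\zeta-\bar\beta_m)/(1-\beta_m\zeta)$. Multiplication by $B$ is an isometry, and $\langle g,\mathbf e_\alpha\rangle=\sqrt{1-\alpha^2}\,g(\alpha)$. Hence the projection of $\mathbf e_\alpha$ onto $BH^2$ is
$$\mathbf r_\alpha=B(\alpha)\,B\,\mathbf e_\alpha, \tag{2}$$
whose squared norm is $B(\alpha)^2$. ∎

We use the coordinates $\alpha=\tanh x$ and $\beta_m=\tanh y_m$. For real poles, the product in Eq. (1) becomes
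$$\prod_{m=1}^M\tanh^2(x-y_m). \tag{3}$$
Since $\log\tanh$ is concave on $(0,\infty)$, the maximum between two poles when $M=2$ is exactly
$$\tanh^4\frac{y_2-y_1}{2}=\frac{\Delta^4}{(1-\beta_c^2)^4}+O(\Delta^6).$$
This is the quantity estimated in [1, Theorem 1]. Each further pole contributes another factor smaller than one.

### B. ESN Initialization

Let $\alpha$ have prior PDF $p_{\rm A}$, so that $x$ has PDF $q(x)=p_{\rm A}(\tanh x)\operatorname{sech}^2x$. For a finite measure $\mu$ on $\mathbb R$, put
$$K=\operatorname{sech}^2,\qquad f_\mu=K*\mu,\qquad u_\mu=1-f_\mu .$$
Suppose that the $y_m$ are i.i.d. from a law $\mu$ with a density. By Eq. (3), the mean error of the non-interconnected reservoir is
$$J_M(\mu)=\int u_\mu(x)^M q(x)\,dx. \tag{4}$$
The problem posed in [1, Eq. (16)] is therefore
$$\mathcal E_M=\inf\{J_M(\mu):\ \mu\text{ has a PDF}\}. \tag{5}$$

We use Eq. (4) to define $J_M$ for all laws. Since $|K'|\le1$, convolving $\mu$ with the uniform law on $[-\eta,\eta]$ changes $u_\mu$, and hence $J_M^{1/M}$, by at most $\eta$. Thus $\mathcal E_M$ is also the infimum over all laws. For the designs below, $\eta=M^{-2}$ produces a PDF at the cost of a factor $1+o(1)$.

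A law with atoms can also be used directly in a Takenaka–Malmquist cascade [6], [7]. The cascade spans $\mathcal V$ even when poles repeat. Its impulse responses are orthonormal, so its optimum readout has norm at most one.

## III. Reservoir Optimization

Except in Sec. III-D, we assume that $0<\alpha_0<1$ and that $p_{\rm A}$ is continuous and positive on $[-\alpha_0,\alpha_0]$ and zero elsewhere. Put $L=\operatorname{artanh}\alpha_0$ and $I=[-L,L]$. Moving a point $y_m$ to its nearest point in $I$ cannot increase Eq. (3) for any $x\in I$. We call this operation *clipping*.

### A. A Game between the Reservoir and the System Pole

For large $M$, Eq. (4) is governed by the smallest values of $f_\mu$ on $I$. This leads to the game
$$v=\max_\mu\min_{x\in I}f_\mu(x)=\min_\nu\max_{y\in\mathbb R}f_\nu(y),\qquad \varrho=1-v, \tag{6}$$
where $\mu$ ranges over laws on $\mathbb R$ and $\nu$ over laws on $I$. After clipping, the equality is the minimax theorem for a continuous kernel on $I\times I$. We have $0<v<1$, because $K>0$ and $f_\mu$ cannot equal one at both endpoints.

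Let $U(\mu)=\max_Iu_\mu$, so that $U(\mu)\ge\varrho$. For every law $\mu$ and every $M$,
$$\frac{\varrho\min_Iq}{M+1}\,U(\mu)^M\le J_M(\mu)\le U(\mu)^M. \tag{7}$$
Indeed, $u_\mu$ is 1-Lipschitz, so it is at least $U(\mu)(1-t/\varrho)$ at distance $t$ from a maximizer. Since $\varrho\le U(\delta_0)=\alpha_0^2\le L$, we may integrate over $0\le t\le\varrho$ on one side of that maximizer.

Finer asymptotics require the structure of the game. Uniqueness and finite support in the next lemma are instances of Karlin's theorem [14]. Appendix A proves the whole lemma, including the orders of contact.

**Lemma 2.** *The game (6) has unique optimal laws $\mu^*$ and $\nu^*$. Both are symmetric and finitely supported. Let $\mu^*$ have $n$ atoms, and put $f=f_{\mu^*}$ and $\mathcal X=\{x\in I:f(x)=v\}$. Then:*

1. *$\{-L,L\}\subseteq\operatorname{supp}\nu^*\subseteq\mathcal X$ and $|\mathcal X|\le n+1$.*
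2. *The zeros of $f-v$ at $\pm L$ are simple. Its zeros in $(-L,L)$ are double, except that $0$ may have order four.*
3. *If $0$ has order four, then $\mathcal X=\operatorname{supp}\nu^*$ has $n$ points, and the zeros of $v-f_{\nu^*}$ are exactly the atoms of $\mu^*$, each of order two.*

We call the situation in part 3 the *degenerate case*.

### B. The Exact Scaling Law

For $x\in\mathcal X$, let $k_x$ be the order of the zero of $f-v$, and let $\nu_x=\nu^*(\{x\})$. Put $d_x=1$ at $\pm L$ and $d_x=2$ otherwise. Define
$$A_x=d_x\,q(x)\,\Gamma\!\Big(1+\frac1{k_x}\Big)\left(\frac{k_x!\,\varrho}{|f^{(k_x)}(x)|}\right)^{1/k_x},$$
$$\gamma=\sum_{x\in\mathcal X}\frac{\nu_x}{k_x},\qquad C_*=\prod_{x:\,\nu_x>0}\left(\frac{A_x}{\nu_x}\right)^{\nu_x}.$$

**Theorem 1.**

1. *For every $\alpha_0\in(0,1)$, we have $\mathcal E_M\asymp\varrho^MM^{-\gamma}$. Outside the degenerate case, $\gamma=\frac12+\nu_L$ and*
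$$\mathcal E_M\sim C_*\,\varrho^M M^{-\gamma}. \tag{8}$$
2. *Every sequence of laws with $J_M(\mu_M)^{1/M}\to\varrho$ converges weakly to $\mu^*$.*
3. *There is no $M$ for which a PDF attains the infimum in Eq. (5).*

The proof is in Appendix B. It attains the stated rate by changing the masses and positions of the atoms of $\mu^*$ by $O(M^{-1}\log M)$.

The quantities $\mu^*$, $\varrho$ and $\gamma$ depend only on $\alpha_0$. The shape of the prior affects only the constant, so the fourth-root rule of [1] does not carry over to the full error.

For the uniform prior, the PDF of [1] is the uniform law on $I$ in the coordinate $y$. It has $f_\mu(x)=[\tanh(L-x)+\tanh(L+x)]/(2L)$, which is smallest at $\pm L$. By Eq. (7) and uniqueness of $\mu^*$, its mean error is $\varrho_0^{M+o(M)}$, where
$$\varrho_0=1-\frac{\tanh 2L}{2L}>\varrho. \tag{9}$$

### C. Computing the Optimum Pole Distribution

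**Proposition 1.** *Let $a=\alpha_0^2$.*

1. *If $a\le1/3$, then $\varrho=a$, $\gamma=1$, and $\mu^*$ is concentrated at $\beta=0$. For the uniform prior, $\mathcal E_M\sim\alpha_0^{2M}/(2M)$.*
2. *If $1/3\le a\le5-2\sqrt5$, then $\varrho=1-(1+a)^2/(8a)$, $\gamma=1$, and $\mu^*$ puts equal masses at*
$$\beta=\pm\sqrt{\frac{3a-1}{a(3-a)}}.$$
3. *If $a>5-2\sqrt5$, then $\gamma<1$. Moreover, $\gamma\to1/2$ as $\alpha_0\to1$.*
4. *If $\alpha_0\ge2/3$, then $L+0.80\le1/v\le L+0.92$. An explicit law $\mu$ satisfies, for every $M$ and every prior on $[-\alpha_0,\alpha_0]$,*
$$J_M(\mu)\le\Big(1-\frac1{L+0.92}\Big)^M. \tag{10}$$

Appendix C contains the proof and the explicit law. As $\alpha_0\to1$, we have $\log(1/\varrho)\sim1/L$, whereas $\log(1/\varrho_0)\sim1/(2L)$. For systems with long memory, the PDF of [1] thus needs asymptotically twice the optimum number of neurons to reach a small mean error.

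### D. Priors without a Stability Margin

When $\alpha_0=1$, the function $1/(1-\beta^2)$ cannot be normalized. The scaling law changes, and the tails of the prior now enter the exponent.

**Theorem 2.** *Let $p_{\rm A}$ be continuous and positive on $(-1,1)$, with $p_{\rm A}(\alpha)\sim c\,(1-|\alpha|)^{\kappa-1}$ as $|\alpha|\to1$, where $c,\kappa>0$. Then*
$$\mathcal E_M\sim 2^{\kappa+2}\,c\,e^{-2\kappa/3}\sqrt{M/\kappa}\;e^{-2\sqrt{\kappa M}}. \tag{11}$$
*Put $\theta=2\kappa/M$, and let $R>0$ solve $\theta R-1+e^{-\theta R}=\theta$. The asymptotic value (11) is attained by*
$$p_{\rm B}(\beta)=\frac{\big(1-e^{-\theta(R-\operatorname{artanh}|\beta|)}\big)_+}{2(1-\beta^2)}. \tag{12}$$

The proof is in Appendix D. For the uniform prior on $(-1,1)$, Eq. (11) reads
$$\mathcal E_M\sim4e^{-2/3}\sqrt M\,e^{-2\sqrt M}.$$
The factor $1/(1-\beta^2)$ found in [1] reappears in Eq. (12), multiplied by a water-filling profile that widens with $M$.

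### E. Worst-Case Error of a Single Random Reservoir

We return to $\alpha_0<1$. The mean error is sensitive to rare, poor draws of the reservoir. To describe a typical draw, we study
$$\varepsilon_{\max}=\max_{|\alpha|\le\alpha_0}\varepsilon(\alpha).$$
Let $\mathsf K$ and $\mathsf K'$ be the complete elliptic integrals of the first kind with moduli $\alpha_0^2$ and $\sqrt{1-\alpha_0^4}$. Define
$$h=\frac{\pi\mathsf K'}{2\mathsf K},\qquad p_{\rm eq}(\beta)=\frac1{2\mathsf K\sqrt{(\alpha_0^2-\beta^2)(1-\alpha_0^2\beta^2)}},\quad|\beta|<\alpha_0. \tag{13}$$
This is the classical Green equilibrium density of the interval in the unit disc. Let $\omega$ be the corresponding law of $y$, and put $G(x)=-\log\tanh^2x$. Let $\Xi$ be the centered Gaussian process on $I$ with covariance
$$\mathbb E[\Xi(x)\Xi(x')]=\operatorname{Cov}_{y\sim\omega}\big(G(x-y),G(x'-y)\big).$$

**Theorem 3.** *Consider non-interconnected reservoirs with i.i.d. poles.*

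1. *The process $\Xi$ has a continuous version, and $Z=\max_I\Xi$ is almost surely positive. If the poles are drawn from $p_{\rm eq}$, then*
$$\frac{\log\varepsilon_{\max}+hM}{\sqrt M}\longrightarrow Z\quad\text{in distribution}. \tag{14}$$
2. *For any other fixed pole law, there is $c>0$ such that $\Pr(\varepsilon_{\max}\ge e^{-(h-c)M})\to1$.*
3. *There is $C=C(\alpha_0)$ such that, for every sequence of pole laws depending on $M$ and every $t>0$,*
$$\limsup_{M\to\infty}\Pr\big(\varepsilon_{\max}\le e^{-hM+t\sqrt M}\big)\le Ct.$$

The proof is in Appendix E. The best deterministic reservoir has error of order $e^{-hM}$, so parts 1 and 3 identify the cost of independent sampling. As $\alpha_0\to1$, we have $\mathsf K\sim L$ and $\mathsf K'\to\pi/2$, so $h\sim\pi^2/(4L)$. In this limit, the best typical exponent is $\pi^2/4$ times the best mean exponent.

### F. Extension to Higher-order LTI Systems

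**Corollary 1.** *Fix a nonzero $\mathbf c\in\mathbb R^N$. Let the target be $\sum_{k=1}^Nc_k\mathbf e_{\alpha_k}$, with the $\alpha_k$ i.i.d. from a prior as in Theorem 1 or Theorem 2. The infimum of the mean error over pole PDFs lies between $(1-\lambda)\|\mathbf c\|_2^2\,\mathcal E_M$ and $\|\mathbf c\|_1^2\,\mathcal E_M$, where $\lambda<1$ depends only on the prior.*

*Proof.* Fix distinct ESN poles. Put $a=\mathbb E\|\mathbf r_\alpha\|^2$ and $b=\|\mathbb E\,\mathbf r_\alpha\|^2$, with expectations over $\alpha$. By linearity of projection, the mean error equals
$$\|\mathbf c\|_2^2\,(a-b)+\Big(\sum_kc_k\Big)^2b.$$
By Eq. (2), $\langle\mathbf r_\alpha,\mathbf r_{\alpha'}\rangle=B(\alpha)B(\alpha')\operatorname{sech}(x-x')$. Cauchy–Schwarz gives $0\le b\le\lambda a$, where $\lambda^2=\mathbb E\,K(x-x')<1$ for independent $x,x'$ with PDF $q$. Now average over the ESN poles and take the infimum. ∎

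### G. Reservoirs with Random Interconnections

Simulations in [1] indicate that conventional interconnected reservoirs perform poorly on this task. The following bound applies, for example, to stable matrices obeying the circular law.

**Proposition 2.** *Suppose that the empirical eigenvalue distributions of a sequence of reservoirs converge weakly to a rotation-invariant law. Then $\liminf_M\varepsilon_{\max}^{1/M}\ge\alpha_0^2$.*

*Proof.* Fix $0<b<\alpha_0$. Let $\Psi(\beta)$ be the average of $\log|(\alpha-\beta)/(1-\alpha\beta)|^2$ over $\alpha\in[b,\alpha_0]$. This function is continuous on the closed unit disc. By Jensen's formula, its mean on $|\beta|=r$ is the average of $2\log\max(\alpha,r)$, which is at least $2\log b$. Lemma 1 gives $M^{-1}\log\varepsilon_{\max}\ge M^{-1}\sum_m\Psi(\beta_m)$. Let $M\to\infty$ and then $b\to\alpha_0$. ∎

As $\alpha_0\to1$, such reservoirs have exponent at most $2\log(1/\alpha_0)\sim4e^{-2L}$, compared with $h\sim\pi^2/(4L)$ for $p_{\rm eq}$.

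## IV. Numerical Evaluations

The table gives the asymptotic factor by which each additional neuron multiplies the error. Its entries are evaluations of Eq. (9), Proposition 1 and Eq. (13); no simulation is involved.

| $\alpha_0$ | Mean error, PDF of [1]: $\varrho_0$ | Mean error, optimum: $\varrho$ | Typical worst case, $p_{\rm eq}$: $e^{-h}$ |
|---|---|---|---|
| 0.50 | 0.272 | 0.250 | 0.064 |
| 0.70 | 0.458 | 0.434 | 0.131 |
| 0.80 | 0.556 | 0.473 to 0.505 | 0.181 |
| 0.95 | 0.727 | 0.620 to 0.637 | 0.322 |

The gain also holds at finite size. Take the uniform prior with $\alpha_0=0.95$ and $M=100$. Eq. (7) places the mean error of the PDF of [1] between $4\times10^{-18}$ and $2\times10^{-14}$, while Eq. (10) gives $\mathcal E_{100}<3\times10^{-20}$. These are exact-arithmetic errors. A floating-point computation with the ill-conditioned Gram matrix of a non-interconnected reservoir need not resolve them.

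## V. Conclusion and Future Work

We have determined how well i.i.d. reservoirs can approximate first-order LTI systems. The least mean error has order $\varrho^MM^{-\gamma}$ with a stability margin, and order $\sqrt M\,e^{-2\sqrt{\kappa M}}$ without one. The least typical worst-case error is $\exp(-hM+\Theta(\sqrt M))$. The three settings call for different pole distributions.

We have not identified the leading constant in the degenerate case of Theorem 1, or a closed form for $\varrho$ when $\alpha_0^2>5-2\sqrt5$. Complex system poles, noisy training data and nonlinear activation are natural next steps.

## Appendix A: Proof of Lemma 2

We first count zeros, using Laguerre's rule-of-signs argument.

**Lemma 3.** *Let $\phi(x)=\sum_{j=1}^nc_jK(x-y_j)$, with distinct $y_j$ and real $c_j$ not all zero. Then (a) $\phi$ has at most $n-1$ real zeros, and (b) $\phi-v$ has at most $2n$ real zeros for every $v\ne0$.*

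*Proof.* With $s=e^{2x}$ and $t_j=e^{2y_j}$, we have $K(x-y_j)=4st_j/(s+t_j)^2$. Thus $\phi-v$ is a rational function of $s$ with a numerator of degree $2n$, which proves (b). For (a), write
$$\frac{\phi}{4s}=\int_0^\infty e^{-s\tau}\,\tau\sum_jc_jt_je^{-t_j\tau}\,d\tau .$$
By induction and Rolle's theorem, the exponential sum has at most $n-1$ zeros. Let $\tau_1,\dots,\tau_k$ be its sign changes in $(0,\infty)$. The operator $e^{-s\tau_i}\frac d{ds}e^{s\tau_i}$ multiplies the integrand by $\tau_i-\tau$, and it lowers the number of zeros in $s>0$ by at most one. After all $k$ operators are applied, the integrand has constant sign, so no zeros remain. Hence $\phi$ has at most $k\le n-1$ zeros. ∎

*Finite support.* Let $\mu,\nu$ be any optimal laws. Then $f_\mu\ge v$ on $I$, $f_\nu\le v$ on $\mathbb R$, and $\int f_\mu\,d\nu=\int f_\nu\,d\mu$. Hence $\mu$ is supported on $\{f_\nu=v\}$, and $\nu$ on $\mathcal X_\mu=\{x\in I:f_\mu(x)=v\}$. Both sets are finite, since $f_\mu$ and $f_\nu$ are real-analytic and vanish at infinity.

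Let $\mu$ have $n$ atoms and $\nu$ have $m$. Each atom of $\mu$ is a zero of even order of $v-f_\nu$, so $n\le m$ by Lemma 3(b). The function $f_\mu-v$ has a zero in each of $(-\infty,-L]$ and $[L,\infty)$, and its zeros in $(-L,L)$ have even order. By Lemma 3(b), $\mathcal X_\mu$ has at most $n-1$ interior points. Therefore
$$n\le m\le|\mathcal X_\mu|\le n+1. \tag{15}$$

*Uniqueness.* If $\mu,\mu'$ are optimal, apply Eq. (15) to their average. Then $f_\mu-f_{\mu'}$ combines at most $n$ translates of $K$ and vanishes at $m\ge n$ points. Lemma 3(a) gives $\mu=\mu'$. If $\nu,\nu'$ are optimal, then $f_\nu-f_{\nu'}$ combines at most $n+1$ translates and has at least $2n>n$ zeros. Hence $\nu=\nu'$. Uniqueness implies symmetry.

*Orders of contact.* Since $m\ge n$ and there are at most $n-1$ interior points, $\nu^*$ has an atom at an endpoint, and hence at both. It follows that $\mathcal X$ has at least $n-2$ interior points.

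The function $f-v$ is positive just to the left of $L$ and negative near infinity, so it has an odd number of zeros in $[L,\infty)$. If there were three or more, symmetry would give at least $2(n-2)+6>2n$ zeros in total. Thus the endpoint zeros are simple.

The interior zeros have even orders with sum at most $2n-2$. Either all are double, or there are exactly $n-2$ interior points, one of order four and the rest double. In the second case, symmetry places the point of order four at $0$, and $|\mathcal X|=m=n$. The $n$ atoms of $\mu^*$ then account for all $2m$ possible zeros of $v-f_{\nu^*}$. ∎

## Appendix B: Proof of Theorem 1

Write $\mu^*=\sum_{j=1}^nw_j\delta_{y_j}$, $u=1-f$ and $g=f_{\nu^*}$. Thus $g(y_j)=v$ and $g'(y_j)=0$. Put
$$S_x=A_xM^{-1/k_x},\qquad P=\prod_{\nu_x>0}(S_x/\nu_x)^{\nu_x}=C_*M^{-\gamma}.$$
Outside the degenerate case, Lemma 2 gives $\gamma=2\nu_L+(1-2\nu_L)/2=\frac12+\nu_L$.

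**Step 1: convergence of good designs.** Suppose that $J_M(\mu_M)^{1/M}\to\varrho$. Eq. (7) gives $U(\mu_M)\to\varrho$. Since $K$ vanishes at infinity, every vague limit point $\mu$ satisfies $f_\mu\ge v$ on $I$. Its mass is one, because otherwise normalizing it would contradict Eq. (6). Hence $\mu=\mu^*$, which proves part 2. All derivatives of $K$ are bounded, so each derivative of $u_{\mu_M}$ converges uniformly on $I$ to that of $u$.

**Step 2: upper bound.** Changing the masses by $\xi_j$ and the positions by $\eta_j$ changes the values of $f$ on $\mathcal X$, to first order, by
$$T(\xi,\eta)_x=\sum_j\big[\xi_jK(y_j-x)+w_j\eta_jK'(y_j-x)\big].$$
The linear map $T:\mathbb R^{2n}\to\mathbb R^{\mathcal X}$ is onto. Indeed, if $(c_x)$ is orthogonal to its range, then $\sum_xc_xK(\cdot-x)$ vanishes to second order at each $y_j$. Since $2n>|\mathcal X|-1$, Lemma 3(a) forces $c=0$.

Set $\ell_x=\log(\nu_xP/S_x)$ if $\nu_x>0$, and $\ell_x=-2\log M$ otherwise. Then $\ell_x=O(\log M)$ and $\sum_x\nu_x\ell_x=0$. Using a fixed right inverse of $T$, choose $\xi,\eta=O(M^{-1}\log M)$ with $T(\xi,\eta)=-\varrho\ell/M$. Summing against $\nu^*$ gives
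$$0=\sum_j\big[\xi_jg(y_j)+w_j\eta_jg'(y_j)\big]=v\sum_j\xi_j .$$
Thus $\mu_M=\sum_j(w_j+\xi_j)\delta_{y_j+\eta_j}$ is a law for large $M$. For $x\in\mathcal X$, Taylor's theorem gives
$$u_{\mu_M}(x+t)=u(x+t)+\frac{\varrho\ell_x}M+O\Big(\frac{|t|\log M}M+\frac{\log^2M}{M^2}\Big).$$
Let $N_x=\{x'\in I:|x'-x|\le M^{-1/5}\}$. Uniformly on $N_x$, we obtain $u_{\mu_M}^M=(1+o(1))e^{\ell_x}u^M$. Laplace's method gives $\int_{N_x}u^Mq\sim\varrho^MS_x$.

Outside these windows, $u\le\varrho-cM^{-4/5}$ for some $c>0$, because all contact orders are at most four. Since $u_{\mu_M}-u=O(M^{-1}\log M)$, that region contributes $O(\varrho^Me^{-c'M^{1/5}})$ with $c'>0$. Using $\gamma\le1$, we conclude that
$$J_M(\mu_M)\sim\varrho^M\sum_{x\in\mathcal X}S_xe^{\ell_x}=\varrho^M\big(P+O(M^{-2})\big)\sim\varrho^MP .$$
This step includes the degenerate case.

**Step 3: lower bound.** Now let $\mu_M$ minimize $J_M$ over laws on $I$. A minimizer exists by weak compactness, and $J_M(\mu_M)=\mathcal E_M$ by clipping. Write $u_M=u_{\mu_M}$. Since $\mathcal E_M\le\varrho^M$, Eq. (7) gives $U(\mu_M)\le\varrho+O(M^{-1}\log M)$, and Step 1 applies. Define
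$$\sigma_M=\sum_x\nu_xu_M(x)-\varrho=\int(v-g)\,d\mu_M\ge0 .$$
Together with the bound on $U(\mu_M)$, this shows that $u_M(x)=\varrho+O(M^{-1}\log M)$ whenever $\nu_x>0$. Expanding logarithms yields
$$\prod_{\nu_x>0}u_M(x)^{M\nu_x}=\varrho^M\exp\big(M\sigma_M/\varrho+o(1)\big). \tag{16}$$

We claim that, if $\nu_x>0$ and $k_x\le2$,
$$\int_{N_x}u_M^Mq\ge(1-o(1))\,S_x\,u_M(x)^M. \tag{17}$$
At $x=L$, convergence of the first derivatives gives, for each $\tau\ge0$,
$$\left(\frac{u_M(L-\tau/M)}{u_M(L)}\right)^M\to e^{-\tau|f'(L)|/\varrho}.$$
Fatou's lemma gives Eq. (17), and the point $-L$ is treated in the same way. At an interior point, take $t=\tau/\sqrt M$. Convexity of the $M$th power and convergence of the second derivatives give
$$\frac{u_M(x+t)^M+u_M(x-t)^M}{2u_M(x)^M}\ge\left(\frac{u_M(x+t)+u_M(x-t)}{2u_M(x)}\right)^M\to e^{-f''(x)\tau^2/(2\varrho)}.$$
Fatou's lemma again gives Eq. (17).

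Outside the degenerate case, sum Eq. (17) over the disjoint windows. The weighted arithmetic–geometric mean inequality and Eq. (16) give
$$\mathcal E_M\ge(1-o(1))\prod_{\nu_x>0}\left(\frac{S_xu_M(x)^M}{\nu_x}\right)^{\nu_x}=(1-o(1))\,P\varrho^Me^{M\sigma_M/\varrho}. \tag{18}$$
Since $\sigma_M\ge0$, Eq. (8) follows.

**Step 4: the degenerate case.** Let $Y=\{y_1,\dots,y_n\}$. By Lemma 2, $v-g(y)\ge c\operatorname{dist}(y,Y)^2$ on $I$. Hence $\int\operatorname{dist}(y,Y)\,d\mu_M=O(\sqrt{\sigma_M})$. Move each point to a nearest point of $Y$, obtaining a law $\tilde\mu_M$. This changes $f_{\mu_M}$ and $f_{\mu_M}''$ by $O(\sqrt{\sigma_M})$.

Put $b_M=\sqrt{\sigma_M}+M^{-1/2}$. On $\mathcal X=\operatorname{supp}\nu^*$, we now have $f_{\tilde\mu_M}-f=O(b_M)$. The $n\times n$ matrix $[K(x-y_j)]_{x\in\mathcal X,\,j\le n}$ is invertible by Lemma 3(a). Thus the masses of $\tilde\mu_M$ and $\mu^*$ differ by $O(b_M)$. Since $f''(0)=0$, it follows that $u_M''(0)=O(b_M)$.

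For $|t|\le(Mb_M)^{-1/2}\le M^{-1/4}$, we therefore have
$$\tfrac12\big(u_M(t)+u_M(-t)\big)=u_M(0)+O(b_Mt^2+t^4)=u_M(0)+O(1/M).$$
By convexity, Eq. (17) holds at $0$ with an additional factor $c(1+\sqrt{M\sigma_M})^{-1/2}$ on the right. Eq. (18) then holds with the $\nu_0$th power of that factor. Finally, $e^{z/\varrho}(1+\sqrt z)^{-\nu_0/2}$ has a positive lower bound on $z\ge0$. Hence $\mathcal E_M\ge c'P\varrho^M$, which completes part 1.

**Step 5: no PDF is optimal.** A PDF attaining Eq. (5) would minimize $J_M$ over all laws. Let $\mu$ be such a minimizer, and put
$$\psi(y)=\int u_\mu(x)^{M-1}K(x-y)q(x)\,dx.$$
Differentiating $J_M((1-t)\mu+t\delta_y)$ at $t=0$ gives $\psi(y)\le\int\psi\,d\mu$ for all $y$. Thus $\mu$ is concentrated on the maximizers of $\psi$. This function is positive, real-analytic and vanishes at infinity, so it has finitely many maximizers. Hence $\mu$ has no density. ∎

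## Appendix C: Proof of Proposition 1

*Parts 1 and 2.* If $\mu$ puts equal masses at $\beta=\pm\sqrt b$, then $f_\mu$ at $\alpha=\pm\sqrt t$ equals
$$\Phi(t,b)=\frac{(1-t)(1-b)(1+tb)}{(1-tb)^2}=\Phi(b,t).$$
For $b>0$, put $w=1/(1-tb)$, which increases with $t$. Then
$$\Phi=\frac{1-b}{b}\big(1-(1-b)w\big)(2w-1),$$
a strictly concave quadratic in $w$.

Take $\nu=\frac12(\delta_{-L}+\delta_L)$, for which $f_\nu$ is given by $\Phi(\cdot,a)$. The unique maximizer of $\Phi(\cdot,a)$ on $[0,1)$ is
$$b_*=\frac{(3a-1)_+}{a(3-a)}.$$
The maximum is $1-a$ if $a\le1/3$, and $(1+a)^2/(8a)$ otherwise.

Let $\mu$ put equal masses at $\beta=\pm\sqrt{b_*}$. By concavity, or directly when $b_*=0$,
$$\min_If_\mu=\min\{1-b_*,\ \Phi(b_*,a)\}.$$
The pair $(\mu,\nu)$ is therefore optimal exactly when $1-b_*\ge\Phi(b_*,a)$. This always holds for $a\le1/3$. For $a>1/3$, it reduces to $a^2-10a+5\ge0$, that is, $a\le5-2\sqrt5$.

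In these cases $\nu^*$ has no atom at $0$, so the game is not degenerate and $\gamma=1$. For the uniform prior with $a\le1/3$, we have $q(L)=(1-a)/(2\alpha_0)$ and $|f'(L)|=2\alpha_0(1-a)$. Thus $A_{\pm L}=1/4$ and $C_*=1/2$.

*Part 4.* For $1\le D,E\le e^{2L}$ and $w>0$, put $L_D=L-\frac12\log D$ and $L_E=L-\frac12\log E$. Consider the measure
$$\chi=\tfrac12\mathbf 1_{[-L_D,L_D]}(y)\,dy+w(\delta_{L_E}+\delta_{-L_E}). \tag{19}$$
It is supported on $I$ and has mass $L+2w-\frac12\log D$. Direct integration gives $f_\chi(x)=1+H(e^{2(x-L)})+H(e^{2(-x-L)})$, where
$$H(s)=\frac{4wEs}{(1+Es)^2}-\frac{Ds}{1+Ds}.$$
The sign of $H(s)$ is that of $Q(s)=4wE(1+Ds)-D(1+Es)^2$. Since $\alpha_0\ge2/3$ means $e^{2L}\ge5$, both of the following choices are allowed.

- For $(D,E,w)=(4,1,3/4)$, we get $Q(s)=-(2s-1)^2$. Thus $f_\chi\le1$ on $\mathbb R$. Normalizing $\chi$ and using it as $\nu$ in Eq. (6) gives $1/v\ge L+\frac32-\log2>L+0.80$.
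- For $(D,E,w)=\big(2+2\sqrt2,\ \sqrt2,\ (2+\sqrt2)/4\big)$, we get $Q(s)=2Ds(1-s)$. Thus $f_\chi\ge1$ on $I$, and the mass of $\chi$ is less than $L+0.92$. Normalizing $\chi$ and using it as $\mu$ gives $1/v\le L+0.92$ and Eq. (10).

*Part 3.* If $\nu^*$ had no interior atom, it would equal the law $\nu$ above. Then $\mu^*$, being symmetric and supported on the maximizers of $f_\nu$, would put equal masses at $\pm\sqrt{b_*}$. This pair is not optimal when $a>5-2\sqrt5$. So there is an interior atom, and $\gamma<1$.

Finally, $\gamma=\frac12+\nu_L$, with $\nu_0/4$ subtracted in the degenerate case. Every atom satisfies $\nu_x\le f_{\nu^*}(x)\le v$, and $v\to0$ by part 4. ∎

## Appendix D: Proof of Theorem 2

The assumption gives $q(x)=D\exp(-2\kappa|x|+r(x))$, where $D=2^{\kappa+1}c$ and $r$ is bounded and vanishes at infinity. Put $R_0=\sqrt{M/\kappa}$. The right side of Eq. (11) equals $2R_0D\exp(-2\kappa R_0-2\kappa/3)$.

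**Lower bound.** Since $\int K=2$, every law satisfies $\int_{-R_0}^{R_0}u_\mu\ge2R_0-2$. For large $M$, Hölder's inequality gives
$$J_M(\mu)\ge2R_0\Big(1-\frac1{R_0}\Big)^M\left(\frac1{2R_0}\int_{-R_0}^{R_0}q^{-1/(M-1)}\right)^{-(M-1)}. \tag{20}$$
Put $\tau=2\kappa R_0/(M-1)$. The average of $|r|$ over $[-R_0,R_0]$ tends to zero. Hence the average in Eq. (20) equals
$$D^{-1/(M-1)}\,\frac{e^\tau-1}\tau\,\big(1+o(1/M)\big).$$
Using $\log\frac{e^\tau-1}\tau=\frac\tau2+\frac{\tau^2}{24}+O(\tau^4)$, we find
$$(M-1)\log\frac{e^\tau-1}\tau=\kappa R_0+\frac\kappa6+o(1).$$
Also, $M\log(1-1/R_0)=-\kappa R_0-\kappa/2+o(1)$. Substituting into Eq. (20) proves the lower bound, uniformly in $\mu$.

**Upper bound.** In the coordinate $y$, Eq. (12) is the density $\frac12(1-\phi(y))$, where
$$\phi(y)=\min\{1,e^{-\theta(R-|y|)}\}.$$
The equation for $R$ says that this density has mass one. Expanding that equation gives $\theta R=\sqrt{2\theta}+\theta/3+O(\theta^{3/2})$, so
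$$R=R_0+\tfrac13+o(1). \tag{21}$$

Let $Y$ have density $K/2$. Then $u_\mu(x)=\mathbb E\,\phi(x+Y)$. Put $d(x)=\mathbb E|x+Y|-|x|$. This function is bounded, and it vanishes at infinity because $\mathbb EY=0$. Since $Y$ has exponential tails, uniformly in $x$,
$$u_\mu(x)\le e^{-\theta R}\,\mathbb Ee^{\theta|x+Y|}=e^{-\theta(R-|x|)}\big(1+\theta d(x)+O(\theta^2)\big).$$
Consequently,
$$u_\mu(x)^Mq(x)\le De^{-2\kappa R}\exp\big(r(x)+2\kappa d(x)+O(1/M)\big).$$
The integral over $[-R,R]$ is thus at most $(2R+o(R))De^{-2\kappa R}$. On $|x|>R$, the bound $u_\mu\le1$ gives a contribution $O(e^{-2\kappa R})$. Eq. (21) completes the proof. ∎

## Appendix E: Proof of Theorem 3

**Step 1: the equilibrium law.** We recall the classical calculation showing that
$$G*\omega=h\quad\text{on }I. \tag{22}$$
The map $z=\alpha_0\operatorname{sn}w$, with modulus $\alpha_0^2$, sends the rectangle $|\operatorname{Re}w|<\mathsf K$, $0<\operatorname{Im}w<\mathsf K'/2$ conformally onto the upper half-disc [16]. The bottom side goes to $[-\alpha_0,\alpha_0]$ and the top side to the semicircle.

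Extend $V=1-2\operatorname{Im}w/\mathsf K'$ to the disc by even reflection. It is harmonic off $[-\alpha_0,\alpha_0]$, equals one on that interval, and vanishes on the circle. On the interval, $|dw/dz|=2\mathsf Kp_{\rm eq}$. The jump in the normal derivative therefore gives $-\nabla^2V=(8\mathsf K/\mathsf K')\,p_{\rm eq}(\beta)\,d\beta$. Green's representation yields
$$V(z)=\frac{4\mathsf K}{\pi\mathsf K'}\int\log\left|\frac{1-\beta z}{z-\beta}\right|p_{\rm eq}(\beta)\,d\beta,$$
which proves Eq. (22).

We also use the standard fact that a nonzero difference of compactly supported measures of finite Green energy has strictly positive Green energy [15, Sec. II.5]. In our coordinates this energy is a constant multiple of $\iint G(x-y)$ against the signed measure. It implies that, for a law $\mu\ne\omega$ on $I$,
$$\omega(\{G*\mu<h\})>0. \tag{23}$$
To see this, note that $\int G*\mu\,d\omega=h$ by Eq. (22). If Eq. (23) failed, then $G*\mu=h$ almost everywhere on $I$. Lower semicontinuity would give $G*\mu\le h$ everywhere on $I$. The energy of $\mu-\omega$ would then be at most $h-2h+h=0$, a contradiction.

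**Step 2: parts 2 and 3.** By Lemma 1, it suffices to bound the product (3) from below, and we may clip the poles. A law other than $\omega$ cannot become $\omega$ after clipping, because $\omega$ has no atoms.

For a set $A$ with $\omega(A)>0$, let $\omega_A$ be the normalized restriction of $\omega$ to $A$. Its density is in $L^{3/2}$ and $G\in L^3$, so $G*\omega_A$ is bounded and continuous. Averaging the logarithm of Eq. (3) gives
$$\log\varepsilon_{\max}\ge-\sum_{m=1}^M(G*\omega_A)(y_m). \tag{24}$$

Let the $y_m$ have law $\mu_M$. By compactness, it suffices to treat subsequences along which $\mu_M$ converges weakly to some $\mu$.

Suppose that $\mu\ne\omega$, and take $A=\{G*\mu<h\}$. Then
$$\int G*\omega_A\,d\mu_M\to\int G*\mu\,d\omega_A<h.$$
Chebyshev's inequality and Eq. (24) give $\varepsilon_{\max}\ge e^{-(h-c)M}$ with probability tending to one, for some $c>0$. This proves part 2, and part 3 along such subsequences.

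Suppose instead that $\mu=\omega$. For $A=[0,L]$ and $A=[-L,0]$, we have $G*\omega_A=h\pm\varphi$ on $I$, where
$$\varphi(y)=\int_0^L\big(G(y-x)-G(y+x)\big)\,d\omega(x).$$
Eq. (24) now gives
$$\log\varepsilon_{\max}+hM\ge\Big|\sum_m\varphi(y_m)\Big|.$$
The function $\varphi$ is continuous, with $\varphi(0)=0<\varphi(L)$. Its variance under $\mu_M$ therefore tends to $s^2=\operatorname{Var}_\omega\varphi>0$. By the Berry–Esseen theorem, the sum lies in $[-t\sqrt M,t\sqrt M]$ with probability at most $2t/(s\sqrt{2\pi})+o(1)$, whatever its mean. This proves part 3.

**Step 3: an empirical process representation.** Now let the $y_m$ have law $\omega$. Its distribution function $F$ is Hölder continuous with exponent $1/2$. Define
$$\mathbb G_M(s)=M^{-1/2}\big(Ms-\#\{m:F(y_m)\le s\}\big),\qquad 0\le s\le1.$$
By Donsker's theorem, $\mathbb G_M$ converges in distribution to a Brownian bridge $\mathbb B$.

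Put $r(t)=\operatorname{artanh}e^{-t/2}$, so that $G(x)=\int_0^\infty\mathbf 1\{|x|<r(t)\}\,dt$. For a function $\phi$ on $[0,1]$, let
$$(\Lambda_T\phi)(x)=\int_0^T\big[\phi(F(x+r(t)))-\phi(F(x-r(t)))\big]\,dt.$$
Eqs. (3) and (22) give
$$M^{-1/2}\big(\log\varepsilon(\tanh x)+hM\big)=(\Lambda_\infty\mathbb G_M)(x), \tag{25}$$
with the value $-\infty$ at the poles.

For $t\ge1$, the two arguments of $\phi$ differ by at most $p(t)=Ce^{-t/4}$. The bridge is almost surely Hölder continuous with exponent $1/4$. Hence the continuous functions $\Lambda_T\mathbb B$ converge uniformly on $I$ as $T\to\infty$. The covariance of two bridge increments equals that of the corresponding interval indicators. By Fubini's theorem, the limit is a continuous version of $\Xi$.

**Step 4: a one-sided tail bound.** Let $D_M(p)=\sup_{0\le b-a\le p}[\mathbb G_M(b)-\mathbb G_M(a)]$. We claim that
$$\mathbb E\,D_M(p)\le Cp^{1/4}\qquad\text{for all }M\text{ and }0<p\le\tfrac14. \tag{26}$$
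If $Mp\le1$, then $D_M(p)\le\sqrt M\,p\le\sqrt p$, since the counting term has a negative sign.

If $Mp>1$, divide $[0,1]$ into $N=\lfloor1/p\rfloor$ equal blocks. Let $H_i$ be the largest absolute increment of $\mathbb G_M$ within block $i$, measured from its left endpoint. The $H_i$ are identically distributed, and $D_M(p)\le3\max_iH_i$. The process $\mathbb G_M(s)/(1-s)$ is a martingale. Doob's inequality and the fourth central moment of a binomial variable give
$$\mathbb EH_1^4\le C\,\mathbb E\,\mathbb G_M(1/N)^4\le C'(p^2+p/M)\le2C'p^2.$$
Thus $\mathbb ED_M(p)\le3(N\,\mathbb EH_1^4)^{1/4}$, which proves Eq. (26).

**Step 5: the limit law.** Let $Z_M$ be the left side of Eq. (14). By Eq. (25), for large $T$,
$$Z_M\le\max_I\Lambda_T\mathbb G_M+\int_T^\infty D_M(p(t))\,dt.$$
By Eq. (26), the last term has mean at most $Ce^{-T/16}$. The map $\phi\mapsto\sup_I\Lambda_T\phi$ is Lipschitz in the uniform norm. Donsker's theorem and Markov's inequality therefore give, for every $z$ and $\eta>0$,
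$$\limsup_M\Pr(Z_M\ge z)\le\Pr\Big(\max_I\Lambda_T\mathbb B\ge z-\eta\Big)+\frac{Ce^{-T/16}}\eta.$$
Letting $T\to\infty$ and then $\eta\to0$ gives $\limsup_M\Pr(Z_M\ge z)\le\Pr(Z\ge z)$.

For the reverse bound, each $G(x-\cdot)$ lies in $L^2(\omega)$. The multivariate central limit theorem thus applies to Eq. (25) on any finite set $S\subset I$, and
$$\liminf_M\Pr(Z_M>z)\ge\Pr\Big(\max_S\Xi>z\Big).$$
Increasing $S$ to a dense set gives $\liminf_M\Pr(Z_M>z)\ge\Pr(Z>z)$. This proves Eq. (14). Part 3 then yields $\Pr(Z<t)\le Ct$ for every $t>0$, so $Z>0$ almost surely. ∎
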